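# Data-driven error bounds for estimators of the mean density of random closed sets: a spectral criterion and the threshold $2n=d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known formulas for the error and the optimal bandwidth of estimators of the mean density of an $n$-dimensional random closed set in $\mathbb R^d$ involve the unknown law of the set. We ask whether the $L^2$ error can be read from the sample itself. For random vectors ($n=0$) this is impossible without prior knowledge of smoothness. For random compact sets satisfying two moment conditions, we construct a finite-sample confidence interval for the error of any estimator computed from half of a sample of size $2N$. No smoothness is assumed.

For inhomogeneous Boolean models with bounded intensity and bounded rectifiable grains satisfying an upper density bound, we prove two characterizations. The error can be measured with accuracy $N^{-1/2}$ if and only if the power spectrum of the grain is square summable. Honest confidence balls adapting to every degree of smoothness exist if and only if this spectrum is $p$-summable for all $p>2$. For randomly oriented, piecewise $C^{1,1}$ grains the optimal accuracy is $N^{-1/2}$ if $2n>d$, $N^{-1/2}(\log N)^{1/4}$ if $2n=d$, and $N^{-n/d}$ if $2n<d$, and our construction attains it. If moreover $2n\ge d$, and the grains have positive reach and satisfy a lower density condition, then hit-or-miss counts suffice to estimate the error of the "Minkowski content"-based estimator and to select an asymptotically optimal bandwidth from a grid.

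**Keywords:** mean density, random closed set, Boolean model, adaptive confidence set, bandwidth selection, Minkowski content

**AMS Classification 2020:** Primary 62G15; Secondary 62G07, 60D05, 28A75

## 1 Introduction

Fibre systems and random interfaces are modelled as random closed sets $\Theta_n\subset\mathbb R^d$ of integer Hausdorff dimension $n<d$. Their basic characteristic is the mean density $\lambda$, that is, the density of the measure $\mathbb E[\mathcal H^n(\Theta_n\cap\cdot)]$. In the inhomogeneous case $\lambda$ can be estimated from an i.i.d. sample by kernel estimators [7], or by the "Minkowski content"-based estimator [19, 20], which rests on the approximation results of [1]. Camerlenghi and Villa [9] found the optimal bandwidth of the latter, and asymptotic confidence regions at finitely many points were obtained in [8].

The optimal bandwidths, and the errors they produce, depend on the unknown law of $\Theta_n$. In [9, Section 5] the estimation of these unknown quantities, and bounds relating the bandwidth to the estimation error, are proposed as open problems. Behind both lies one question: *having computed an estimate, can we tell from the data how far it is from $\lambda$?*

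For random vectors the answer is known to be negative. A confidence ball in $L^2$ is called *honest* if it has the nominal coverage uniformly over the model. A ball which is honest over densities of smoothness $\beta_0$ can follow the error of an adaptive estimator only up to smoothness $2\beta_0$, and with no smoothness assumption its radius cannot tend to zero. See [5, 17], and [6, 12] for Gaussian models.

We show that for $n>0$ the answer changes, and that it is decided by the geometry of the set. The precise assumptions are listed in Section 2.

1. Under two moment conditions, which play the role of a bounded density, one construction measures the $L^2$ error of any estimator based on half of the sample. It also reports its own accuracy (Theorem 2).
2. For Boolean models with bounded intensity, and any law of bounded rectifiable grains with an upper density bound, we characterize when the accuracy $N^{-1/2}$ is attainable and when fully adaptive honest confidence balls exist (Theorems 4 and 5). Whenever either is possible, our construction achieves it without knowing the law of the grains.
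3. For randomly oriented, piecewise $C^{1,1}$ grains the optimal accuracy has exact order
$$
\varepsilon_N:=\begin{cases}N^{-1/2}&\text{if }2n>d,\\ N^{-1/2}(\log N)^{1/4}&\text{if }2n=d,\\ N^{-n/d}&\text{if }2n<d,\end{cases}\tag{1}
$$
and full adaptation is possible if and only if $2n\ge d$ (Theorem 6). Thus it is possible for such fibres in the plane and surfaces in space, and impossible for fibres in space.
4. For these grains, when $2n\ge d$ and a positive reach assumption like that of [9] holds, we obtain a data-driven bandwidth and an error estimate for the "Minkowski content"-based estimator (Theorem 7).

Several tools are borrowed. Estimating a loss by sample splitting and a $U$-statistic is the method of Robins and van der Vaart [17], which builds on work on quadratic functionals such as [3]. Lower bounds by random perturbations follow Ingster [11]. The $\ell^2$ norm of the noise variances governs testing in Gaussian sequence models with known unequal variances [14]. The spherical averages in the Appendix belong to a classical subject [4, 15].

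The main new point is that the power spectrum of $\Theta_n$ bounds the Fourier coefficients of $\lambda$ (inequality (5)), and that this spectrum, unlike a smoothness index, is observable. So the frequencies at which an error could hide can be learned from the sample. The other new ingredient is a lower bound which applies to each law of the grains (Lemma 8).

Section 2 fixes notation and assumptions. Section 3 contains the general results and Section 4 the particular cases. Section 5 discusses their scope. The proofs are gathered in Section 6, and two Fourier estimates for the grains in the Appendix.

## 2 Basics and notation

We write $\mathcal H^n$ for the Hausdorff measure, $B_r(x)$ for the closed ball, $b_j$ for the volume of the unit ball of $\mathbb R^j$, and $A_{\oplus r}$ for the parallel set of $A$ at distance $r$. The letters $c,C$ denote positive constants independent of $N$.

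Throughout, $0\le n<d$ and $\Theta_n$ is a random compact subset of $W:=(0,1)^d$ such that $\mu:=\mathcal H^n(\Theta_n\cap\cdot)$ is a finite random measure. The norm of $L^2(W)$ is $\|\cdot\|$. For $k\in\mathbb Z^d$ let $e_k(x):=e^{2\pi ik\cdot x}$. For a measure $\nu$ we put $\nu(\phi):=\int\phi\,d\nu$ and $\nu[k]:=\nu(\overline{e_k})$; Fourier coefficients of functions are denoted in the same way. The *power spectrum* of $\Theta_n$ is
$$G_k:=\mathbb E|\mu[k]|^2,\qquad k\in\mathbb Z^d.$$
Note that $G_{-k}=G_k\le G_0$.

Our main examples are germ-grain models
$$\Theta_n=\bigcup_{(x_i,s_i)\in\Psi}x_i+Z(s_i),$$
where $\Psi$ is a marked point process with marks in a probability space $(\mathbf K,Q)$. We fix the scale so that the germs lie in $V:=(\frac18,\frac78)^d$ and the grains in $B_{1/8}(0)$, and we put $W':=[\frac38,\frac58]^d$. Let $M\ge 2^{d+1}$.

- $\mathcal B(Q,M)$ is the class of Boolean models in which $\Psi$ is Poisson with intensity measure $f(x,s)\,dx\,Q(ds)$, where $f$ vanishes for $x\notin V$, $0\le f\le M$, and $\int f(x,s)dx\ge1/M$ for all $s$.
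- $\mathcal C(Q,M)$ is the larger class in which $\Psi$ is a Cox process with random intensity $F(x,s)$ vanishing for $x\notin V$, with $F\le F^*$ for a random variable satisfying $\mathbb E(F^*)^4\le M^4$, and $\int f(x,s)dx\ge 1/M$ for $f:=\mathbb EF$.

For these models the mean density is [20, Proposition 5]
$$\lambda_f(x)=Tf(x):=\int_{\mathbf K}\int_{Z(s)}f(x-y,s)\,\mathcal H^n(dy)\,Q(ds).$$
We put $\sigma_s:=\mathcal H^n(Z(s)\cap\cdot)$ and define the *power spectrum of the grain* by
$$\Gamma_k:=\int_{\mathbf K}|\sigma_s[k]|^2\,Q(ds).$$

The following assumptions will be used, with a fixed constant $L$.

**(S1)** For every complex trigonometric polynomial $\phi$, $\ \mathbb E|\mu(\phi)|^2\le M\sum_kG_k|\phi[k]|^2$.

**(S2)** $G_0\le M$, and $\mathbb E|\mu[k]|^4\le MG_k$ for every $k$.

**(G)** Each $Z(s)$ is a compact, countably $\mathcal H^n$-rectifiable subset of $B_{1/8}(0)$ with $\mathcal H^n(Z(s))>0$, and $\mathcal H^n(Z(s)\cap B_r(x))\le Lr^n$ for all $x$ and all $r>0$.

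**(O)** $n\ge1$, and under $Q$ the grain is distributed as $\vartheta Z_0$, where:

- given the random set $Z_0$, the rotation $\vartheta$ has density at most $L$ with respect to the Haar probability on $SO(d)$;
- $Z_0$ is the union of at most $L$ pieces $\psi(D)$ with $\mathcal H^n$-negligible overlaps. Here $D\subset\mathbb R^n$ is a convex body of diameter at most $1$, and the differential $\psi'$ is $L$-Lipschitz and stays within $1/4$, in operator norm, of a linear isometry $\mathbb R^n\to\mathbb R^d$.

**(R)** For some $R_0,\gamma>0$ we have $\operatorname{reach}Z(s)>R_0$ for all $s$, and there are sets $\Xi(s)\supseteq Z(s)$ satisfying (G) and (O) such that $\mathcal H^n(\Xi(s)\cap B_r(x))\ge\gamma r^n$ for $x\in Z(s)$ and $r\in(0,1)$.

We denote by $\mathcal P(M)$ the class of all laws satisfying (S1) and (S2). Some comments are in order.

- The sum in (S1) equals $\int_W\mathbb E|\mu(\phi(\cdot+u))|^2du$. So (S1) compares $\Theta_n$ with a uniformly shifted copy of itself on the torus, and $M$ bounds its inhomogeneity. For a random vector, (S1) says that the density is at most $M$.
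- (S2) is automatic if $\mathcal H^n(\Theta_n)\le\sqrt M$.
- The shapes allowed in (O) include segments, $C^{1,1}$ arcs, flat convex sets, polyhedral surfaces and smooth compact manifolds.
- (R) is the assumption of the same name in [9], with (G) and (O) also required of $\Xi$.

**Proposition 1.** *Under (G) there is $M'=M'(M,L)$ such that $\mathcal C(Q,M)\subset\mathcal P(M')$, and $\Gamma_k/M\le G_k\le M'\Gamma_k$ for every model in $\mathcal C(Q,M)$.*

The proof is in Section 6. In particular, the independently marked Matérn cluster models considered in [9], with germs restricted to $V$ and grains satisfying (G), fulfil (S1) and (S2).

## 3 Error bounds: the general case

In this section $\Theta_n^1,\dots,\Theta_n^{2N}$ is an i.i.d. sample, $N\ge2$, and $\mu^1,\dots,\mu^{2N}$ are the associated measures.

### 3.1 Measuring the error of an arbitrary estimator

For a bounded family $a=(a_k)_{k\in\mathbb Z^d}$ of nonnegative numbers let
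$$[a]_N:=\sup_{A\subset\mathbb Z^d,\ |A|=N^2}\Big(\frac1{N^2}\sum_{k\in A}a_k^2\Big)^{1/2},$$
the quadratic mean of its $N^2$ largest terms. From the first half of the sample we compute
$$\widehat G_k:=\frac1N\Big(1+\sum_{i=1}^N\min\{|\mu^i[k]|^2,1\}\Big),\qquad \widehat\rho_N:=[\widehat G]_N^{1/2}.$$

We then select a set $\widehat A$ of $N^2$ frequencies, one at a time. At each step we take the first remaining frequency, in a fixed enumeration of $\mathbb Z^d$, at which $\widehat G$ is at least half of its supremum over the remaining frequencies. Therefore
$$\widehat G_k\le 2\min_{l\in\widehat A}\widehat G_l\le2\widehat\rho_N^{\,2}\qquad\text{for all }k\notin\widehat A.\tag{2}$$

Finally, for $g\in L^2(W)$ we use the second half of the sample to define
$$U(g):=\frac1{N(N-1)}\sum_{\substack{i,j>N\\ i\ne j}}\ \sum_{k\in\widehat A}(\mu^i[k]-g[k])\overline{(\mu^j[k]-g[k])}+\sum_{k\notin\widehat A}|g[k]|^2 .$$
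This number is real, and we put $\widehat\Delta(g):=\sqrt{U(g)_+}$. No tuning parameter is involved.

**Theorem 2.** *Let the law of $\Theta_n$ belong to $\mathcal P(M)$. Then $\Theta_n$ has a mean density $\lambda\in L^2(W)$. For every $L^2(W)$-valued estimator $g$ based on $\Theta_n^1,\dots,\Theta_n^N$,*
$$\mathbb E\left[\frac{(\widehat\Delta(g)-\|g-\lambda\|)^2}{\widehat\rho_N^{\,2}}\right]\le36M^2.$$
*In particular, the interval $\widehat\Delta(g)\pm6M\alpha^{-1/2}\widehat\rho_N$ contains $\|g-\lambda\|$ with probability at least $1-\alpha$.*

The length of this interval is controlled by the power spectrum. Put $\overline\rho_N:=(\mathbb E\widehat\rho_N^{\,4})^{1/4}$.

**Theorem 3.** *a) If $G\in\ell^p(\mathbb Z^d)$ with $2\le p<\infty$, then $\overline\rho_N\le CN^{-1/p}$, where $C$ depends only on $p$ and on a bound for $\|G\|_{\ell^p}$.*

*b) If $0<2n\le d$ and $G_k\le C(1+|k|)^{-n}$ for all $k$, then $\overline\rho_N=O(\varepsilon_N)$.*

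Both proofs are in Section 6.

### 3.2 Optimality and adaptation for Boolean models

Fix a smooth function $\chi$ with compact support in $V$, such that $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]^d$. We call an intensity $f_0$ *interior* if both $f_0\pm\delta\chi$ define models in $\mathcal B(Q,M)$, for some $\delta\in(0,1]$. For instance, $f_0=\chi$ is interior.

Suppose that $\lambda_{f_0}$ is proposed as an estimate. An *error bound* for it is a statistic $R$ of the sample such that
$$\mathbb P_f(\|\lambda_{f_0}-\lambda_f\|\le R)\ge\tfrac9{10}\qquad\text{for every model in }\mathcal B(Q,M).$$
The statistic may depend on $Q$ and $f_0$. We define the *optimal accuracy* at $f_0$ by
$$\rho_N^*:=\inf\{r:\ \mathbb P_{f_0}(R\le r)\ge\tfrac12\text{ for some error bound }R\}.$$
Thus even an exact estimate cannot be certified to a precision better than $\rho_N^*$.

**Theorem 4.** *Assume (G), let $f_0$ be interior, and compute $\overline\rho_N$ under $f_0$. Then:*

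*a) $c\,\varepsilon_N\le\rho_N^*\le C\,\overline\rho_N$.*

*b) $\rho_N^*=O(N^{-1/2})$ if and only if $\Gamma\in\ell^2$. In this case $\overline\rho_N=O(N^{-1/2})$.*

*c) $\rho_N^*=O(N^{-1/2+\epsilon})$ for all $\epsilon>0$ if and only if $\Gamma\in\ell^p$ for all $p>2$. In this case the same bounds hold for $\overline\rho_N$.*

*d) If $\Gamma_k\not\to0$ as $|k|\to\infty$, then $\rho_N^*\ge c$.*

*e) If $Q$ is carried by finitely many marks, then $\rho_N^*\asymp\overline\rho_N\asymp[\Gamma]_N^{1/2}$.*

Now let $(g_N,R_N)$ be the centre and the radius of a confidence ball in $L^2(W)$. We call the ball *honest* if it contains $\lambda$ with probability at least $9/10$ for every $N$ and every model in $\mathcal B(Q,M)$. We call it *fully adaptive* if
$$R_N=O_{\mathbb P}\big(N^{-\beta/(2\beta+d-n)}\big)$$
for every $\beta>0$ and every model in $\mathcal B(Q,M)$ with $\sum_k|k|^{2\beta}|\lambda[k]|^2<\infty$. This is the rate of a series estimator tuned to a known $\beta$. For $\beta=2$ it is the rate of the kernel estimator of [7].

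**Theorem 5.** *Assume (G). Honest and fully adaptive confidence balls exist if and only if $\Gamma\in\ell^p$ for all $p>2$. When they exist, they can be constructed without knowing $Q$, and with any prescribed coverage $1-\alpha$ on the whole class $\mathcal P(M')$.*

Theorems 4 and 5 are proved in Section 6.

## 4 Error bounds: particular cases

### 4.1 Randomly oriented grains

By Theorem 4 a), no law of the grains satisfying (G) allows an accuracy of smaller order than $\varepsilon_N$. Random orientation achieves this order.

**Theorem 6.** *Assume (G) and (O). Then $\overline\rho_N\le C\varepsilon_N$ uniformly over $\mathcal C(Q,M)$, and $\rho_N^*\asymp\varepsilon_N$ at every interior $f_0$. Honest and fully adaptive confidence balls exist if and only if $2n\ge d$.*

The proof is in Section 6. The threshold has a geometric meaning. By Parseval's identity, $\sum_k\Gamma_k^2$ is the $Q\otimes Q$-mean of the squared $L^2$ norm of the image of $\sigma_s\otimes\sigma_{s'}$ under $(x,y)\mapsto x-y$. This image is carried by the translations which make the two grains meet. For piecewise smooth grains these translations can fill a positive volume only if $2n\ge d$. For isotropic grains the sum is a discrete form of Mattila's integral [15].

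### 4.2 Case $n=0$ and parallel grains

If $n=0$, then $\varepsilon_N=1$, and Theorem 4 a) recovers for Poisson processes the classical impossibility recalled in the Introduction.

For a Boolean model of horizontal segments in the plane, the grains used in [9, Section 5.2.1], we have $\Gamma_{(0,j)}=\Gamma_0$ for all $j$. By Theorem 4 d), no error bound can tend to zero. The interval of Theorem 2 remains valid for this model, so it stays long. The user does not need to know in advance whether the segments are parallel or randomly oriented.

### 4.3 The "Minkowski content"-based estimator

Here we use a sample of size $N$, without splitting it. Put $v_r:=b_{d-n}r^{d-n}$ and
$$S_r(x):=\#\{i\le N:\ \Theta_n^i\cap B_r(x)\ne\emptyset\}.$$
The "Minkowski content"-based estimator with bandwidth $r$ is $\widehat\lambda_r:=S_r/(Nv_r)$.

Let $W_0\subseteq W'$ be a Borel set, and denote by $\|\cdot\|_0$ the norm of $L^2(W_0)$. For $r<1/8$, germs outside $V$ cannot affect $S_r$ on $W_0$. So, after a change of scale, what follows also applies to models in the whole space observed around a bounded window.

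Given an auxiliary radius $r_0\le r$, define
$$\widehat L(r):=\int_{W_0}\left(\frac{S_r^2}{N^2v_r^2}-\frac{2S_{r_0}(S_r-1)}{N(N-1)v_rv_{r_0}}+\frac{S_{r_0}(S_{r_0}-1)}{N(N-1)v_{r_0}^2}\right)dx .$$
The first two terms form a least-squares cross-validation criterion, as in [18]. The third estimates $\int_{W_0}\lambda^2$, the constant that cross-validation leaves out, from the near intersections of different realizations.

**Theorem 7.** *Let $2n\ge d$, assume (G), (O) and (R), and let the model belong to $\mathcal C(Q,M)$. Take $r_0=N^{-5/2}$; if $f(\cdot,s)$ is Lipschitz on $V$ uniformly in $s$, one may instead take $r_0=N^{-1/2}$. Let $\mathcal R_N\subset[r_0,\frac18)$ be a nonempty finite set of bandwidths.*

*a) For all large $N$,*
$$\mathbb E\max_{r\in\mathcal R_N}\Big(\sqrt{\widehat L(r)_+}-\|\widehat\lambda_r-\lambda\|_0\Big)^2\le C\,|\mathcal R_N|\,\varepsilon_N^2 .$$

*b) Suppose that $\int_{W_0}\lambda>0$, and that $\mathcal R_N\subset[r_0,N^{-\theta}]$ and $|\mathcal R_N|\le N^{\theta/2}$ for some $\theta\in(0,\frac12)$. If $\widehat r$ minimizes $\widehat L$ over $\mathcal R_N$, then, in probability,*
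$$\frac{\|\widehat\lambda_{\widehat r}-\lambda\|_0^2}{\min_{r\in\mathcal R_N}\|\widehat\lambda_r-\lambda\|_0^2}\to1\qquad\text{and}\qquad\frac{\widehat L(\widehat r)}{\|\widehat\lambda_{\widehat r}-\lambda\|_0^2}\to1 .$$

The proof is in Section 6. For $\theta<1/(d-n+2)$ the range in b) includes the order $N^{-1/(d-n+2)}$ of the optimal bandwidth found in [9].

**Example.** Consider the inhomogeneous Boolean model of uniformly oriented planar segments of bounded length simulated in [9, Section 5.2.2]. After rescaling it satisfies all the assumptions, with $\Xi(s)$ the segment of length $1/8$ which extends $Z(s)$. By [9], the root mean square error at the optimal bandwidth has order $N^{-1/3}$. For a given bandwidth, Theorem 7 measures the $L^2$ error within $O(N^{-1/2}(\log N)^{1/4})$, using only the counts $S_r$ and $S_{r_0}$.

## 5 Concluding remarks

Our results concern the $L^2$ error, and we make no claim about pointwise errors. The finite-sample interval of Theorem 2 requires a bound for $M$. Replacing $6M\alpha^{-1/2}$ by $\log N$ gives coverage tending to one uniformly on each class $\mathcal P(M)$, with no such knowledge.

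The construction of Section 3 needs the whole realizations and examines infinitely many frequencies, so it is not a finite algorithm. The statistic of Section 4.3 is much simpler, but it relies on (O) and (R).

Theorem 4 identifies the parametric and the nearly parametric regimes for every $Q$ satisfying (G). Outside these regimes, we have shown that $\overline\rho_N$ has the optimal order for randomly oriented regular grains, for finitely many grains, and for spectra that do not decay. We have not determined the order of $\rho_N^*$ for every $Q$.

## 6 Proofs of the main results

We shall use the following fact twice. If $U\in\mathbb R$ and $D,x,y\ge0$, then
$$|U-D^2|\le2Dx+y\quad\Longrightarrow\quad|\sqrt{U_+}-D|\le2x+\sqrt y.\tag{3}$$
Indeed, let $w:=|\sqrt{U_+}-D|$. Then $w(\sqrt{U_+}+D)\le 2Dx+y$. If $w>\sqrt y$, divide by $\sqrt{U_+}+D\ge\max\{w,D\}$.

### Proof of Proposition 1

The grains have zero volume, so Fubini's theorem gives $\int\mathcal H^n((x+Z(s))\cap(y+Z(s')))\,dy=0$. Hence different grains almost surely overlap in $\mathcal H^n$-negligible sets. For a continuous periodic $\phi$ it follows that
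$$\mu(\phi)=\sum_{(x_i,s_i)\in\Psi}\widetilde\phi(x_i,s_i),\qquad\widetilde\phi(x,s):=\sigma_s(\phi(x+\cdot)).$$
By Parseval's identity, $\int_{W\times\mathbf K}|\widetilde\phi|^2\,dx\,dQ=\sum_k\Gamma_k|\phi[k]|^2$. Given $F$, the process $\Psi$ is Poisson, and so
$$\mathbb E\big[|\mu(\phi)|^2\mid F\big]=\int|\widetilde\phi|^2F\,dx\,dQ+\Big|\int\widetilde\phi F\,dx\,dQ\Big|^2 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|\mu(\phi)|^2\le(M+M^2)\sum_k\Gamma_k|\phi[k]|^2.\tag{4}$$
For $\phi=\overline{e_k}$ this gives $G_k\le(M+M^2)\Gamma_k$, while the first term of the conditional identity gives $G_k\ge\Gamma_k/M$. Thus (S1) holds with a new constant. Since $|\sigma_s[k]|\le L$, also $G_0$ is bounded.

Let $|\Psi|$ be the number of germs. Then $|\mu[k]|^4\le L^2|\Psi|^3\sum_i|\sigma_{s_i}[k]|^2$, and Mecke's formula [13] yields
$$\mathbb E\big[|\mu[k]|^4\mid F\big]\le L^2\,\mathbb E\big[(|\Psi|+1)^3\mid F\big]F^*\Gamma_k\le C(1+F^*)^4\Gamma_k .$$
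Taking expectations gives (S2). $\square$

### Proof of Theorem 2

*Step 1: an a priori bound.* Put $\lambda[k]:=\mathbb E\mu[k]$, which vanishes when $G_k=0$. Let $A$ be a finite set on which $G_k>0$, and take $\phi=\sum_{k\in A}\lambda[k]e_k/G_k$. Then $\mathbb E\mu(\phi)=\sum_A|\lambda[k]|^2/G_k$. By (S1), the square of this number is at most $M$ times the number itself. Hence, with $0/0=0$,
$$\sum_k\frac{|\lambda[k]|^2}{G_k}\le M.\tag{5}$$
Since $G_k\le M$, the measure $\mathbb E\mu$ has a density $\lambda\in L^2(W)$.

*Step 2: the empirical spectrum is rarely too small.* We claim that
$$\mathbb E[G_k/\widehat G_k]\le1+M\qquad\text{for every }k.\tag{6}$$
We may assume $G_k>0$. Let $X:=|\mu[k]|^2$, $a:=\min\{X,1\}$ and $m:=\mathbb Ea$. Since $X^2\le a\,X(1+X)$, the Cauchy–Schwarz inequality and (S2) give $G_k^2\le m(1+M)G_k$. So $m\ge G_k/(1+M)$.

For $z\in(0,1)$ we have $z^a\le1-a(1-z)$. Therefore, for independent copies $a_i$ of $a$,
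$$\mathbb E\frac1{1+\sum_{i\le N}a_i}=\int_0^1(\mathbb Ez^a)^Ndz\le\int_0^1e^{-Nm(1-z)}dz\le\frac1{Nm}.$$
This proves (6).

*Step 3: two consequences.* Let $\Pi$ be the orthogonal projection onto the frequencies in $\widehat A$. By (2), (6) and (5),
$$\mathbb E\frac{\|\lambda-\Pi\lambda\|^2}{\widehat\rho_N^{\,2}}\le2\,\mathbb E\sum_k\frac{|\lambda[k]|^2}{\widehat G_k}\le2M(1+M).\tag{7}$$
Next, fix a deterministic set $A$ with $|A|=N^2$. Hölder's inequality gives
$$\Big(\sum_AG_k^2\Big)^{3/2}\le\Big(\sum_A\frac{G_k^3}{\widehat G_k}\Big)\Big(\sum_A\widehat G_k^2\Big)^{1/2}\le N\widehat\rho_N^{\,2}\sum_A\frac{G_k^3}{\widehat G_k}.$$
Divide by $N\widehat\rho_N^{\,2}$, take expectations using (6), and take the supremum over $A$. We obtain
$$[G]_N\;\mathbb E\,\widehat\rho_N^{\,-2}\le1+M.\tag{8}$$

*Step 4: the $U$-statistic.* Let $\mathbb E'$ denote expectation given the first half of the sample. In $\mathbb C^{\widehat A}$ consider the vectors
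$$X^i:=(\mu^i[k]-\lambda[k])_{k\in\widehat A}\quad(i>N),\qquad h:=(\lambda[k]-g[k])_{k\in\widehat A},$$
and let $\overline X$ be the average of the $X^i$. With $D:=\|\Pi\lambda-g\|\ge|h|$ we have
$$U(g)=D^2+2\operatorname{Re}\langle\overline X,h\rangle+U_2,\qquad U_2:=\binom N2^{-1}\sum_{i<j}\operatorname{Re}\langle X^i,X^j\rangle .$$
By (S1), $\mathbb E'|\langle X^i,w\rangle|^2\le M\sum_{\widehat A}G_k|w_k|^2$ for every fixed vector $w$. So $\xi:=|\langle\overline X,h\rangle|/|h|$, set to $0$ if $h=0$, satisfies
$$\mathbb E'\xi^2\le M^2/N\le M^2\widehat\rho_N^{\,2}.$$
Applying the same inequality with $w=X^j$, $j\ne i$, gives
$$\mathbb E'|\langle X^i,X^j\rangle|^2\le M\sum_{\widehat A}G_k^2\le MN^2[G]_N^2 .$$
The terms of $U_2$ are conditionally orthogonal, so $\mathbb E'|U_2|\le2\sqrt M\,[G]_N$. By (3) and the triangle inequality,
$$\big(\widehat\Delta(g)-\|g-\lambda\|\big)^2\le3\big(4\xi^2+|U_2|+\|\lambda-\Pi\lambda\|^2\big).$$
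Divide by $\widehat\rho_N^{\,2}$ and use (7) and (8). Each of the three terms in parentheses contributes at most $4M^2$ to the expectation. The last assertion of the theorem is Markov's inequality. $\square$

### Proof of Theorem 3

We first show that, for every integer $m\ge2$ and every $t\ge1/N$,
$$\mathbb E\widehat\rho_N^{\,4}\le C_m\Big(t^2+\frac1{N^2}\sum_k\min\{G_k^2,\,G_k^mt^{2-m}\}\Big).\tag{9}$$
For fixed $k$, put $a_i:=\min\{|\mu^i[k]|^2,1\}$, $B_k:=\sum_{i\le N}a_i$, and $Y_k:=N^{-1}B_k\mathbf 1\{B_k>2mNt\}$. Then $\widehat G_k\le(2m+1)t+Y_k$, and so
$$\widehat\rho_N^{\,4}\le2(2m+1)^2t^2+\frac2{N^2}\sum_kY_k^2.$$

If $G_k\ge t$, then $\mathbb EY_k^2\le G_k^2+G_k/N\le2G_k^2$.

Suppose $G_k<t$. On the event $\{B_k>2m\}$, since $0\le a_i\le1$,
$$\sum_{i_1,\dots,i_m\text{ distinct}}a_{i_1}\cdots a_{i_m}\ge B_k(B_k-1)\cdots(B_k-m+1)\ge(B_k/2)^m .$$
The left side has expectation at most $(NG_k)^m$. Hence $\mathbb EY_k^2\le t^{2-m}\mathbb EY_k^m\le2^mG_k^mt^{2-m}$. This proves (9).

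a) Take $m\ge p$ and $t=N^{-2/p}$. The minimum in (9) is at most $G_k^pt^{2-p}$, and $N^{-2}t^{2-p}=t^2$.

b) Take $m>d/n$, $K=N^{2/d}$ and $t=K^{-n}\ge 1/N$. The sum in (9) is at most
$$C\sum_{|k|\le K}(1+|k|)^{-2n}+Ct^{2-m}\sum_{|k|>K}|k|^{-nm}.$$
This is $O(K^{d-2n})=O(N^2t^2)$ if $2n<d$, and $O(\log N)$ if $2n=d$. $\square$

### A lower bound for an arbitrary law of the grains

**Lemma 8.** *Assume (G) and let $f_0$ be interior. Let $A\subset\mathbb Z^d$ be a finite set containing $0$, and put $\Sigma:=(\sum_{k\in A}\Gamma_k^2)^{1/2}$. Suppose that, for some $H\ge1$,*
$$\sum_{k\in A}|\sigma_s[k]|^2\le HN\Sigma\qquad\text{for }Q\text{-a.e. }s.\tag{10}$$
*Then $(\rho_N^*)^2\ge c\,\Sigma/(HN)$, where $c$ does not depend on $A$, $H$ or $N$.*

*Proof. Step 1: reduction.* Consider a random intensity $f=f_0+\delta\chi h$, where $h$ is a random function on $W\times\mathbf K$ with $|h|\le1$. Every such $f$ defines a model in $\mathcal B(Q,M)$. Let $\overline{\mathbb P}$ be the resulting mixture law of the $2N$ marked point processes.

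For Poisson processes with intensities $f$ and $f'$, the product of the likelihood ratios with respect to $f_0$ has $\mathbb P_{f_0}$-mean $\exp\int(f-f_0)(f'-f_0)/f_0$. Hence, with $h'$ an independent copy of $h$,
$$I:=\mathbb E_{f_0}\Big(\frac{d\overline{\mathbb P}}{d\mathbb P_{f_0}}\Big)^2=\mathbb E\exp\Big(2N\int hh'\,d\nu\Big),\qquad d\nu:=\frac{\delta^2\chi^2}{f_0}\,dx\,dQ .$$
Here $0/0=0$, and $\nu\le dx\otimes Q$ because $f_0\ge\delta\chi$.

Suppose that $I\le1.04$, and that $\|\lambda_f-\lambda_{f_0}\|\ge r$ with probability at least $9/10$. Every error bound $R$ then satisfies $\overline{\mathbb P}(R\ge r)\ge8/10$. The total variation distance between $\overline{\mathbb P}$ and $\mathbb P_{f_0}$ is at most $\frac12\sqrt{I-1}\le\frac1{10}$. So $\mathbb P_{f_0}(R\ge r)\ge7/10$, and $\rho_N^*\ge r$.

On $W'$ we have $\lambda_f-\lambda_{f_0}=\delta\,Th$, because $\chi=1$ on $W'_{\oplus1/8}$. The constant choice $h=1/(10\sqrt N)$ gives $I\le e^{1/50}<1.04$, and therefore
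$$\rho_N^*\ge cN^{-1/2}.\tag{11}$$
Consequently it suffices to prove the lemma when $\Sigma$ exceeds a constant depending only on $d$ and $L$.

*Step 2: the perturbation.* Let $t:=1/(100HN\Sigma)$. Let $\zeta=(\zeta_k)_{k\in A}$ be a complex vector whose real and imaginary parts are independent standard normal variables. Put
$$u_\zeta(x,s):=\sqrt t\,\operatorname{Re}\sum_{k\in A}\zeta_k\overline{\sigma_s[k]}\,e_k(x),\qquad h:=\tanh u_\zeta .$$
The covariance of $u_\zeta$ at $z=(x,s)$ and $z'=(y,s')$ is
$$\operatorname{cov}(z,z')=t\operatorname{Re}\sum_{k\in A}\overline{\sigma_s[k]}\,\sigma_{s'}[k]\,e_k(x-y).$$
The variance does not depend on $x$, and is at most $1$ by (10). By Parseval's identity,
$$\iint\operatorname{cov}(z,z')^2\,\nu(dz)\,\nu(dz')\le t^2\Sigma^2\le(100N)^{-2}.\tag{12}$$

*Step 3: the perturbation is not detected.* We use the Maurey–Pisier inequality [16, Theorem 2.2]. If $\Lambda$ is a $C^1$ Lipschitz function of a standard Gaussian vector $\zeta$ with $\mathbb E\Lambda(\zeta)=0$, and $\omega$ is an independent copy of $\zeta$, then
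$$\mathbb Ee^{\Lambda(\zeta)}\le\mathbb E\exp\big(\tfrac\pi2\nabla\Lambda(\zeta)\cdot\omega\big).$$
The exponent $2N\int\tanh u_\zeta\,\tanh u_{\zeta'}\,d\nu$ is odd in $\zeta$, so the inequality applies in $\zeta$ for fixed $\zeta'$. The resulting exponent is odd in $\zeta'$, so it applies again in $\zeta'$. This gives
$$I\le\mathbb E\exp\Big(\frac{\pi^2N}2\int\tanh'(u_\zeta)\tanh'(u_{\zeta'})\,u_\omega u_{\omega'}\,d\nu\Big),$$
where $\zeta,\zeta',\omega,\omega'$ are independent.

Given $\zeta$ and $\zeta'$, the exponent is a real bilinear form $\omega^{\mathsf T}B\omega'$ in the real coordinates of $\omega$ and $\omega'$. Its conditional second moment is the squared Hilbert–Schmidt norm $\|B\|_{HS}^2$. By (12) and $|\tanh'|\le1$, this is at most $\pi^4/(4\cdot10^4)<0.003$. Therefore the conditional exponential moment is
$$\det(\mathrm{Id}-B^{\mathsf T}B)^{-1/2}\le(1-\|B\|_{HS}^2)^{-1/2}<1.04 ,$$
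and $I\le1.04$.

*Step 4: the perturbation moves the mean density.* Let $J(\zeta):=\|T\tanh u_\zeta\|_{L^2(W')}$ and $\kappa(s):=\mathbb E\tanh'(u_\zeta(x,s))$. Since the variance of $u_\zeta$ is at most $1$, we have $\kappa(s)\ge\kappa_0$ for an absolute constant $\kappa_0>0$. Gaussian integration by parts gives
$$\mathbb E\big[\overline{\zeta_k}\tanh u_\zeta(x,s)\big]=\sqrt t\,\kappa(s)\,\overline{\sigma_s[k]}\,e_k(x),$$
and hence
$$\mathbb E\big[\overline{\zeta_k}\,(T\tanh u_\zeta)(x)\big]=\sqrt t\,e_k(x)\int_{\mathbf K}\kappa(s)|\sigma_s[k]|^2\,Q(ds).$$
Apply Bessel's inequality to the orthonormal family $\{\operatorname{Re}\zeta_k,\operatorname{Im}\zeta_k\}$ and integrate over $x\in W'$. This yields
$$\mathbb EJ^2\ge4^{-d}\kappa_0^2\,t\,\Sigma^2 .$$

The operator $T$ maps $L^2(W\times\mathbf K)$ to $L^2(W')$ with norm at most $L$, and $\|u_\zeta\|_{L^2(W\times\mathbf K)}\le\sqrt t\,L|\zeta|$. So $J$ is $\sqrt tL^2$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{Var}J\le tL^4$.

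If $\Sigma^2\ge100\cdot4^dL^4/\kappa_0^2$, then $\operatorname{Var}J\le\mathbb EJ^2/100$. By Chebyshev's inequality, $J^2\ge\mathbb EJ^2/9$ with probability at least $9/10$. Step 1 now gives $(\rho_N^*)^2\ge c\,t\Sigma^2$, which is the assertion. $\square$

### Proof of Theorem 4

a) By Proposition 1 and Theorem 2, $R:=\widehat\Delta(\lambda_{f_0})+6\sqrt{10}\,M'\widehat\rho_N$ is an error bound. Under $f_0$, each of the events $\{R\le12\sqrt{10}\,M'\widehat\rho_N\}$ and $\{\widehat\rho_N^{\,4}\le10\,\overline\rho_N^{\,4}\}$ has probability at least $9/10$. Hence $\rho_N^*\le C\overline\rho_N$.

For the lower bound, Lemma 9 in the Appendix provides an integer $b\ge2$ such that
$$\sum_{K<|k|_\infty\le bK}\Gamma_k\ge K^{d-n}\qquad\text{for all integers }K\ge1 .$$
By the Cauchy–Schwarz inequality, each such shell contributes at least $cK^{d-2n}$ to $\sum\Gamma_k^2$.

Take $K=\lceil N^{2/d}\rceil$ and $A=\{|k|_\infty\le K\}$, with $N$ large. Then $\Sigma^2\ge cK^{d-2n}$, and $\Sigma^2\ge c\log K$ if $2n=d$. By Lemma 9, the left side of (10) is at most $CK^{d-n}\le CNK^{d/2-n}\le CN\Sigma$. So Lemma 8 applies with $H$ independent of $N$, and gives $\rho_N^*\ge c\varepsilon_N$ when $2n\le d$. The case $2n>d$, and bounded values of $N$, are covered by (11).

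b) If $\Gamma\in\ell^2$, use Proposition 1, Theorem 3 a) and part a). Conversely, for each fixed finite $A\ni0$, condition (10) holds with $H=1$ when $N$ is large. So $\liminf_NN(\rho_N^*)^2\ge c\,\Sigma$, with $c$ independent of $A$. If $\Gamma\notin\ell^2$, then $\Sigma$ can be made arbitrarily large.

c) Sufficiency follows as in b). Conversely, suppose that $(\rho_N^*)^2\le C_\epsilon N^{-1+\epsilon}$ for each $\epsilon\in(0,\frac12)$. Let $0<\tau\le\Gamma_0$, and let $A\ni0$ be a finite subset of $\{k:\Gamma_k\ge\tau\}$. Since $\Sigma\ge\Gamma_0$, condition (10) holds with $H=1$ and $N=\lceil2L^2|A|/\Gamma_0\rceil$. Lemma 8 gives
$$\tau|A|^{1/2}\le\Sigma\le C|A|^\epsilon,$$
with $C$ independent of $A$ and $\tau$. Thus $\#\{k:\Gamma_k\ge\tau\}\le C\tau^{-2/(1-2\epsilon)}$. It follows that $\Gamma\in\ell^p$ for every $p>2/(1-2\epsilon)$, and $\epsilon$ is arbitrary.

d) There is $\tau>0$ such that $\Gamma_k\ge\tau$ for infinitely many $k$, including $k=0$. Let $A$ consist of $N^2$ of them, including $0$. Then $\Sigma\ge N\tau$, and (10) holds with $H=L^2/\tau$. Apply Lemma 8.

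e) Let $1/H$ be the smallest mass of an atom of $Q$, so that $|\sigma_s[k]|^2\le H\Gamma_k$ almost everywhere. Since $\Gamma_0=\max_k\Gamma_k$, we can choose $A\ni0$ with $|A|=N^2$ and $\Sigma\ge\frac12N[\Gamma]_N$. Condition (10) holds by the Cauchy–Schwarz inequality, so $(\rho_N^*)^2\ge c[\Gamma]_N$.

In the other direction, $|\mu^i[k]|^2\le H|\Psi^i|^2\Gamma_k$, whence
$$\widehat\rho_N^{\,2}\le\frac1N+H[\Gamma]_N\,\frac1N\sum_{i\le N}|\Psi^i|^2 .$$
Since $[\Gamma]_N\ge\Gamma_0/N$, we get $\overline\rho_N^{\,2}\le C[\Gamma]_N$. Part a) completes the proof. $\square$

### Proof of Theorem 5

Suppose that $\Gamma\in\ell^p$ for all $p>2$. Let $m:=\lfloor\log_2N\rfloor+1$. For $0\le l<m$ define
$$g_l:=\sum_{|k|_\infty\le2^l}\Big(\frac1N\sum_{i\le N}\mu^i[k]\Big)e_k .$$
Let $\widehat l$ minimize $\widehat\Delta(g_l)$, and take the ball with centre $g_{\widehat l}$ and radius
$$R_N:=\widehat\Delta(g_{\widehat l})+6M'\sqrt{m/\alpha}\;\widehat\rho_N .$$
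By Theorem 2, the variable $E:=\max_l|\widehat\Delta(g_l)-\|g_l-\lambda\||$ satisfies $\mathbb E[E^2/\widehat\rho_N^{\,2}]\le36mM'^2$. So the coverage is at least $1-\alpha$ on $\mathcal P(M')$. By the Cauchy–Schwarz inequality,
$$\mathbb ER_N\le\min_l\mathbb E\|g_l-\lambda\|+C\sqrt m\;\overline\rho_N .$$

If $\sum|k|^{2\beta}|\lambda[k]|^2<\infty$, then Proposition 1 and Lemma 9 give
$$\mathbb E\|g_l-\lambda\|^2\le C\big(2^{-2\beta l}+2^{(d-n)l}/N\big).$$
Choose $2^l\asymp N^{1/(2\beta+d-n)}$, and apply Theorem 3 a) with $p$ close to $2$. We obtain $\mathbb ER_N\le CN^{-\beta/(2\beta+d-n)}$.

Conversely, let $(g_N,R_N)$ be honest and fully adaptive, and take $f_0=\chi$. The function $\lambda_{f_0}$ is smooth with compact support in $W$, so $R_N=O_{\mathbb P}(N^{-1/2+\epsilon})$ under $f_0$ for every $\epsilon>0$. By honesty, $R_N+\|g_N-\lambda_{f_0}\|$ is an error bound, and under $f_0$ it is at most $2R_N$ with probability at least $9/10$. Hence $\rho_N^*=O(N^{-1/2+\epsilon})$ for every $\epsilon>0$, and Theorem 4 c) applies. $\square$

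### Proof of Theorem 6

By Lemma 10 in the Appendix, $\Gamma\in\ell^2$ if $2n>d$, and $\Gamma_k\le C(1+|k|)^{-n}$ if $2n\le d$. Proposition 1 and Theorem 3 give $\overline\rho_N\le C\varepsilon_N$ uniformly over $\mathcal C(Q,M)$. Theorem 4 a) then gives $\rho_N^*\asymp\varepsilon_N$. The last assertion follows from (1), Theorem 4 c) and Theorem 5. $\square$

### Proof of Theorem 7

Inner products are taken in $L^2(W_0)$. Let $Y_r^i$ be $v_r^{-1}$ times the indicator of $(\Theta_n^i)_{\oplus r}$, and let $\lambda^{(r)}:=\mathbb EY_r^i$.

*Step 1: second moments.* Let $\eta$ be the sum, over $(x_j,s_j)\in\Psi$, of the measures $\mathcal H^n$ restricted to $x_j+\Xi(s_j)$. It satisfies (4) with the spectrum $\Gamma^\Xi$ of $\Xi$ in place of $\Gamma$. By (R), $\eta(B_{2r}(x))\ge\gamma r^n$ whenever $x\in(\Theta_n)_{\oplus r}$.

By Poisson summation, the positive periodic kernel $q_r:=\sum_ke^{-\pi r^2|k|^2}e_k$ is at least $e^{-4\pi}r^{-d}$ on $B_{2r}(0)$. Hence $0\le Y_r^i\le C\,q_r*\eta^i$ on $W_0$, with convolution on the torus. It follows that
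$$|\langle Y_r^1,h\rangle|\le C\,\eta^1(q_r*|h|),\qquad 0\le\langle Y_r^1,Y_{r'}^2\rangle\le C\,\eta^1(q_r*q_{r'}*\eta^2),$$
where $h\in L^2(W_0)$ is extended by zero. Apply (4) once to the first bound and twice to the second. For $r,r'\in[r_0,\frac18)$ we get
$$\mathbb E\langle Y_r^1,h\rangle^2\le C\|h\|_0^2,\qquad\mathbb E\langle Y_r^1,Y_{r'}^2\rangle^2\le C\sum_k(\Gamma_k^\Xi)^2e^{-r_0^2|k|^2}\le CN^2\varepsilon_N^4,\tag{13}$$
where the last inequality uses Lemma 10 and $2n\ge d$.

Put $X_r^i:=Y_r^i-\lambda^{(r)}$, let $\overline X_r$ be their average, and define
$$U_{r,r'}:=\frac1{N(N-1)}\sum_{i\ne j}\langle X_r^i,X_{r'}^j\rangle .$$
Centring does not increase the second moments in (13), and terms belonging to different unordered pairs are orthogonal. Therefore, for every fixed unit vector $e$,
$$\mathbb E\langle\overline X_r,e\rangle^2\le C/N,\qquad\mathbb E|U_{r,r'}|\le C\varepsilon_N^2.\tag{14}$$

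*Step 2: the bias at the auxiliary radius.* Let $r<\min\{R_0,\frac18\}$, and let $\tau_s$ be $v_r^{-1}$ times Lebesgue measure on $Z(s)_{\oplus r}$. By Federer's Steiner formula [10] (see also [9, Appendix]), the image of $v_r\tau_s$ under the metric projection onto $Z(s)$ is
$$\sum_{j=0}^nb_{d-j}\,r^{d-j}\,\Phi_j(Z(s);\cdot),\qquad\text{with }\Phi_n(Z(s);\cdot)=\sigma_s .$$
The total variations of the curvature measures $\Phi_j$ are bounded uniformly in $s$, since they are the coefficients of a measure-valued polynomial whose values have uniformly bounded mass on $(0,R_0)$. The projection moves points by at most $r$, so
$$|\tau_s(\phi)-\sigma_s(\phi)|\le Cr\,(\sup|\phi|+\operatorname{Lip}\phi).\tag{15}$$

Given $F$, the probability that $x\in(\Theta_n)_{\oplus r}$ is $1-\exp\big(-v_r\int(F(\cdot,s)*\tau_s)(x)\,Q(ds)\big)$, and the integral is at most $CF^*$. Hence, uniformly on $W_0$,
$$\lambda^{(r)}-\lambda=\int_{\mathbf K}f(\cdot,s)*(\tau_s-\sigma_s)\,Q(ds)+O(r^{d-n}).$$
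In the Lipschitz case, (15) gives $\|\lambda^{(r)}-\lambda\|_0\le Cr$.

In general $f\le M$, and Parseval's identity with the Cauchy–Schwarz inequality gives
$$\|\lambda^{(r)}-\lambda\|_0^2\le Cr^2+2M^2\sup_k\int_{\mathbf K}|\tau_s[k]-\sigma_s[k]|^2\,Q(ds).$$
By (15), the last integral is at most $Cr^2(1+|k|)^2$.

It is also at most $C|k|^{-1/2}$. Indeed, by (R) the density of $\tau_s$ at $y$ is at most $Cr^{-d}\mathcal H^n(\Xi(s)\cap B_{2r}(y))$. So $\tau_s$, like $\sigma_s$, gives mass at most $C\varrho^n$ to every ball of radius $\varrho$. As $n\ge1$, the double integral of $|x-y|^{-1/2}$ against either measure is uniformly bounded. Inequality (18) of the Appendix, which holds for both measures, and the bound $|j(t)|\le Ct^{-1/2}$ give the claim.

The smaller of the two bounds is at most $Cr^{2/5}$. So, for either choice of $r_0$ and large $N$,
$$\|\lambda^{(r_0)}-\lambda\|_0^2\le C/N.\tag{16}$$

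*Step 3: proof of a).* Since $r_0\le r$, the number $S_{r_0}(x)(S_r(x)-1)$ counts the pairs $i\ne j$ such that $\Theta_n^i$ hits $B_r(x)$ and $\Theta_n^j$ hits $B_{r_0}(x)$. With $D:=\|\widehat\lambda_r-\lambda^{(r_0)}\|_0$, expanding the products gives
$$\widehat L(r)-D^2=2\langle\lambda^{(r_0)}-\lambda^{(r)},\overline X_{r_0}\rangle-2U_{r,r_0}+U_{r_0,r_0}.$$
Let $e$ be the unit vector in the direction of $\lambda^{(r)}-\lambda^{(r_0)}$, or $0$ if this difference vanishes. Put $\xi:=|\langle\overline X_{r_0},e\rangle|$ and $\xi':=|\langle\overline X_r,e\rangle|$. Then $\|\lambda^{(r)}-\lambda^{(r_0)}\|_0\le D+\xi'$, and so
$$|\widehat L(r)-D^2|\le2D\xi+\big(2\xi\xi'+2|U_{r,r_0}|+|U_{r_0,r_0}|\big).$$
By (3) and (14), $\mathbb E\big(\sqrt{\widehat L(r)_+}-D\big)^2\le C\varepsilon_N^2$. Use (16) to replace $D$ by $\|\widehat\lambda_r-\lambda\|_0$, and sum over $r\in\mathcal R_N$.

*Step 4: proof of b).* Put $E_r:=\|\widehat\lambda_r-\lambda\|_0$ and $m_0:=\int_{W_0}\lambda$. Let $e'$ be the unit vector in the direction of $\lambda^{(r)}-\lambda$, or $0$. Projecting orthogonally to $e'$, we find
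$$E_r^2\ge\|\overline X_r\|_0^2-\langle\overline X_r,e'\rangle^2\ge\frac1{N^2}\sum_i\|X_r^i\|_0^2-|U_{r,r}|-\langle\overline X_r,e'\rangle^2 .$$
We have $\|X_r^i\|_0^2\ge\frac12\|Y_r^i\|_0^2-\|\lambda^{(r)}\|_0^2$, and $\|\lambda^{(r)}\|_0\le C$ by (13). Moreover,
$$\frac1N\sum_i\|Y_r^i\|_0^2=\frac1{v_r}\int_{W_0}\widehat\lambda_r\ge\frac{m_0-E_r}{v_r}.$$
By (14), it follows that
$$E_r^2\ge\frac{m_0-E_r}{2Nv_r}-\Omega_r,\qquad\text{where }\Omega_r\ge0\text{ and }\mathbb E\Omega_r\le C\varepsilon_N^2 .$$
So for each $r\in\mathcal R_N$, either $E_r\ge m_0/2$ or $E_r^2\ge cN^{\theta-1}-\Omega_r$. Since $|\mathcal R_N|\varepsilon_N^2=o(N^{\theta-1})$, we have $\min_rE_r^2\ge cN^{\theta-1}$, with a smaller $c$, with probability tending to one.

Together with a), this shows that $\max_{r\in\mathcal R_N}\big|\sqrt{\widehat L(r)_+}/E_r-1\big|\to0$ in probability. Both limits in b) follow. $\square$

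## APPENDIX

### Fourier estimates for the grains

Estimates of this kind are standard in geometric Fourier analysis; compare [4, 15]. We prove the forms needed above.

**Lemma 9.** *Under (G) there are $c,C>0$ such that, for all $s$ and all integers $K\ge1$,*
$$\sum_{|k|_\infty\le K}|\sigma_s[k]|^2\le CK^{d-n},\qquad\sum_{|k|_\infty\le K}\Gamma_k\ge cK^{d-n}.$$

*Proof.* Let $F_K\ge0$ be the Fejér kernel, with coefficients $F_K[k]=\prod_j(1-|k_j|/K)_+$. Then
$$\sum_kF_K[k]\,|\sigma_s[k]|^2=\iint F_K(x-y)\,\sigma_s(dx)\,\sigma_s(dy).\tag{17}$$
For $|x|_\infty\le\frac12$ we have $F_K(x)\le CK^d\prod_j(1+K|x_j|)^{-2}$. Each cube of side $1/K$ has $\sigma_s$-measure at most $CK^{-n}$. Summing over such cubes bounds (17) by $CK^{d-n}$. Since $F_{2K}[k]\ge2^{-d}$ for $|k|_\infty\le K$, the first inequality follows.

Next, $F_K\ge cK^d$ on $B_{1/(2K)}(0)$. So (17) is at least $cK^d\int\sigma_s(B_{1/(2K)}(x))\,\sigma_s(dx)$. By rectifiability, $\sigma_s(B_r(x))/(b_nr^n)\to1$ as $r\downarrow0$ for $\sigma_s$-a.e. $x$ [2, Theorem 2.63]. Fatou's lemma gives the second inequality for large $K$. The remaining values of $K$ are covered by $\Gamma_0>0$. $\square$

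**Lemma 10.** *Assume (G) and (O). If $2n\le d+1$, then $\Gamma_k\le C(1+|k|)^{-n}$. If $2n>d$, then $\Gamma\in\ell^2$.*

*Proof.* Let $j(t)$ be the mean of $e^{2\pi itw_1}$ over $w\in\mathbf S^{d-1}$. The asymptotic expansion of Bessel functions gives, for suitable constants and $t\to\infty$,
$$j(t)=t^{-(d-1)/2}\big(c_0\cos(2\pi t-c_2)+c_1t^{-1}\sin(2\pi t-c_2)+O(t^{-2})\big).$$
Averaging over the rotation in (O), we get
$$\int_{\mathbf K}|\sigma_s[k]|^2\,Q(ds)\le L\int_{\mathbf K}\iint j(|k|\,|x-y|)\,\sigma_s(dx)\,\sigma_s(dy)\,Q(ds).\tag{18}$$

*Case $2n\le d+1$.* The double integral in (18) is the spherical mean of the squared modulus of a Fourier transform. By the triangle inequality in $L^2(\mathbf S^{d-1})$, it suffices to bound it for one piece $\psi(D)$.

Fix $x=\psi(a)$ and write $y=\psi(a+\varrho e)$, with $e\in\mathbf S^{n-1}$. By convexity, $\varrho$ ranges over an interval $[0,\varrho_e]$ with $\varrho_e\le1$. Put
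$$p(\varrho):=\int_0^1\psi'(a+t\varrho e)e\,dt,\qquad h(\varrho):=|y-x|=\varrho\,|p(\varrho)|.$$
The function $p$ is Lipschitz, and $\frac34\le|p|\le\frac54$. The derivative $h'=\langle\psi'(a+\varrho e)e,\ p/|p|\rangle$ is Lipschitz and at least $\frac34-\frac12=\frac14$. The Jacobian of $\psi$ is bounded and Lipschitz as well.

By the area formula and the substitution $z=h(\varrho)$, the integral over $y$ is an integral over $e$ of terms
$$\int_0^{h(\varrho_e)}j(|k|z)\,z^{n-1}w(z)\,dz,$$
where $w$ is bounded and Lipschitz, with uniform constants. Since $n-1-\frac{d-1}2\le0$, the expansion of $j$ shows that $P(z):=\int_0^zj(t)t^{n-1}dt$ is bounded. An integration by parts bounds the last display by
$$|k|^{-n}\sup|P|\,(\sup|w|+2\operatorname{Lip}w).$$
Together with $\Gamma_0\le L^2$, this proves the first assertion. It also proves the second when $2n=d+1$.

*Case $2n\ge d+2$.* By (G), the double integral of $|x-y|^{-(d-1)/2}$ against $\sigma_s$ is uniformly bounded. So (18) gives $\Gamma_k\le C|k|^{-(d-1)/2}$. By Lemma 9,
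$$\sum_{K<|k|_\infty\le2K}\Gamma_k^2\le CK^{-(d-1)/2}K^{d-n}\le CK^{-1/2}.$$
Summing over dyadic $K$ gives $\Gamma\in\ell^2$. $\square$
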